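# Memory requirements of recursive likelihood and Bayesian estimation for overfitted mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive estimators for finite mixtures, such as Titterington's, replace the data by a fixed number of statistics. We ask whether any such algorithm can reproduce batch inference when the fitted mixture has more components than the true one. We take exponential family components with a $q$-dimensional parameter in a compact set, under a moment condition and an identifiability condition, and allow arbitrary updates on $O(\log n)$ bits. No such algorithm comes within $o_P(1)$ of the maximum of the log-likelihood. For second-order identifiable components and a Dirichlet$(\alpha)$ prior on the weights, the posterior can be followed with vanishing total variation error if and only if $\alpha\ge q/2$, and we then find the exact leading constant of the memory. For normal location mixtures with $\alpha<q/2$, an asymptotic error $\varepsilon$ costs $b\log_2n$ bits, where $b\sim\{2\log(1/\varepsilon)/\log\log(1/\varepsilon)\}^q/(2\,q!)$ as $\varepsilon\to0$.

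*Keywords:* Recursive estimation; Mixture model; Regular exponential family; Recursive Bayesian learning; Overfitting; Finite memory

## 1. Introduction

A recursive algorithm reads each observation once and stores only a short summary of the past. This is especially attractive for mixture models, whose likelihood depends on the whole sample and whose exact posterior gains new terms with every observation. The hope behind these algorithms is that, in large samples, a well chosen summary gives the same answer as the full data.

Titterington (1984) introduced a recursive counterpart of maximum likelihood for incomplete data. Wang and Zhao (2006) studied its almost sure convergence to stationary points for exponential family mixtures, and proposed a MAP variant to avoid the growth of the exact posterior. Related procedures include on-line EM (Cappé and Moulines, 2009), quasi-Bayes learning (Smith and Makov, 1978; Huo and Lee, 1997) and moment matching (cf. Hjort and Titterington, 2026). In regular models, recursive estimators can be efficient (Fabian, 1978), and a complete sample can be compressed to $O(\log n)$ bits (Hayashi and Tan, 2018). Lower bounds on working memory are known for coin tossing (Braverman et al., 2020) and for Gaussian means (Wu et al., 2026). A mixture, however, ceases to be regular when it has too many components, which is the usual situation when their number is unknown. Its likelihood is then governed by an infinite-dimensional Gaussian process (Hartigan, 1985; Dacunha-Castelle and Gassiat, 1999; Liu and Shao, 2003), and its posterior depends strongly on the prior (Rousseau and Mengersen, 2011). We know of no earlier result on the memory needed in this case.

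We show that for overfitted mixtures the hope above fails for maximum likelihood, and we determine when it holds for Bayesian learning. The component parameter ranges over a compact subset of $\mathbb R^q$, and we assume the moment and identifiability conditions (A1) and (A2) of Section 2.

- Every recursion with $O(\log n)$ bits leaves a nonvanishing log-likelihood deficit, even if it is designed for the true distribution (Theorem 1).
- Under second-order identifiability and a Dirichlet$(\alpha)$ prior on the weights, $O(\log n)$ bits suffice to follow the posterior exactly when $\alpha\ge q/2$. With $k$ true components, the cost is then $\{k(q+1)(q+4)/4-1+o(1)\}\log_2n$ bits (Theorem 2). Thus the uniform prior on the weights admits such a recursion for $q\le2$, but not for $q\ge3$.
- For normal location mixtures with $\alpha<q/2$, we find the asymptotically sharp trade-off between memory and posterior error (Theorem 3).

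Section 2 defines recursions with finite memory and derives the one that attains our bounds. Section 3 contains the theorems and their proofs, and Section 4 concludes.

## 2. Recursive estimators with finite memory

Let $f_\theta(y)=\exp(\theta\cdot y-\varphi(\theta))$, $\theta\in\mathcal N\subset\mathbb R^q$, be a minimal regular exponential family with respect to a measure $\nu$. Fix a compact convex set $\Theta\subset\mathcal N$ with nonempty interior. The fitted model is
$$p_\lambda=\sum_{g=1}^G\omega_gf_{\theta_g},\qquad\lambda\in\Lambda,$$
where $\Lambda$ is the product of the closed simplex and $\Theta^G$.

Let $\mathcal M_k$ be the parameter set of mixtures with $k$ distinct components in the interior of $\Theta$ and positive weights. It is open in $\mathbb R^{d_k}$, where $d_k=k(q+1)-1$. The observations $y_1,y_2,\dots$ are i.i.d. with density $p_0=p_{\mu^0}$, where $\mu^0=(\omega^0_g,\theta^0_g)_{g\le k}\in\mathcal M_k$ and $k\le G$. We call $k$ the order of the truth and the $\theta_g^0$ its atoms. The model is overfitted if $k<G$.

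We assume (A1) and (A2) throughout, and (A3) for the Bayesian results.

**(A1)** $\theta'\pm2(\theta-\theta')\in\mathcal N$ for all $\theta,\theta'\in\Theta$.

**(A2)** If $\theta_1,\dots,\theta_l$ are distinct and $P_1,\dots,P_l$ are polynomials with $\sum_iP_if_{\theta_i}=0$ $\nu$-a.e., then each $P_i=0$ $\nu$-a.e.

**(A3)** No nonzero polynomial of degree at most two vanishes $\nu$-a.e.

All three hold, for any $\Theta$, for Poisson components and for normal components with known covariance. For exponential components, (A2) and (A3) hold and (A1) limits the size of $\Theta$. For normal components with unknown covariance, (A2) holds, (A1) limits the range of the covariances, and (A3) fails.

The batch quantities are $\ell_n(\lambda)=\sum_{i\le n}\log(p_\lambda/p_0)(y_i)$ and the posterior $\Pi_n(d\lambda)\propto e^{\ell_n(\lambda)}\Pi(d\lambda)$. Under the prior $\Pi$ the weights are Dirichlet$(\alpha,\dots,\alpha)$ and, independently, the $\theta_g$ are i.i.d. with a continuous positive density on $\Theta$.

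A *recursion* is a sequence of states $S_n$ in finite sets $\mathcal S_n$, with $S_0$ fixed and
$$S_n=F_n(S_{n-1},y_n,\xi_n).\tag{1}$$
Here the $F_n$ are arbitrary measurable maps and the $\xi_n$ are independent random numbers. The output at time $n$ is a function of $n$ and $S_n$. It is either a point $\lambda^{(n)}\in\Lambda$ or a distribution $\hat\Pi_n$ on $\Lambda$, with respective errors
$$D_n=\max_\Lambda\ell_n-\ell_n(\lambda^{(n)}),\qquad e_n=E\,\mathrm{TV}(\hat\Pi_n,\Pi_n).$$
The *memory exponent* is $\limsup\log|\mathcal S_n|/\log n$. Any algorithm that stores a fixed number of words of $O(\log n)$ bits has a finite exponent. This covers all the recursive procedures named in Section 1 when they are run at such precision.

We now derive a recursion that combines Fisher scoring with additional polynomial statistics (cf. Huggins et al., 2017, for polynomial summaries in regression). Fix $K\ge2$ and an upper bound $\bar k\le G$ for the order. For $\mu\in\mathcal M_k$, let $\mathcal E_\mu$ be the space of functions $\sum_gP_gf_{\theta_g}/p_\mu$ with mean zero under $p_\mu$, where $\deg P_1\le K$ and $\deg P_g\le2$ for $g>1$. By (A2), its dimension does not depend on $\mu\in\mathcal M_k$, and it is at most
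$$m(k,K)=\binom{K+q}{q}+(k-1)\binom{q+2}{2}-1 .$$
The space contains the scores, and their covariance matrix $I(\mu)$ is nonsingular. Gram–Schmidt orthogonalization gives a basis
$$\psi(y;\mu)=\big(I(\mu)^{-1}\nabla_\mu\log p_\mu(y),\ \chi(y;\mu)\big),$$
where $\chi$ is orthonormal and orthogonal to the scores. The basis is smooth in $\mu$. It and its derivatives grow polynomially in $y$, locally uniformly in $\mu$. Expanding $p_{\mu^0}$ about $\mu$ gives
$$E\,\psi(y;\mu)=(\mu^0-\mu,\,0)+O(|\mu-\mu^0|^2).\tag{2}$$

Put $n_j=\lfloor e^{\sqrt j}\rfloor$ and $L_j=n_{j+1}-n_j\sim n_j/(2\sqrt j)$. For $j$ beyond a fixed large index, round $j$ reads observations $n_j+1,\dots,n_{j+1}$. It updates a centre $\bar\mu_j$ and an average $\tau_j$, initialized arbitrarily, in three steps.

*Step 1.* This is a coarse global search in the manner of Le Cam and Schwartz (1960). Exhaust the disjoint union of $\mathcal M_1,\dots,\mathcal M_{\bar k}$ by increasing compact sets $\mathcal K_l$ that are invariant under relabelling, and enumerate the rational boxes of $\mathbb R^q$. Use $j$ observations to record the frequencies of the first $\lfloor\log j\rfloor$ boxes. Let $T_j$ be the set of points of $\mathcal K_l$ that match these frequencies within $j^{-1/3}$, for the least $l$ making this set nonempty. If there is no such $l$, let $T_j$ be a fixed singleton. Let $\mu_j$ be a point of $T_j$ nearest to $\bar\mu_j$, different orders being infinitely far apart.

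*Step 2.* Average $\psi(y;\mu_j)$ over the rest of the round, and add $(\mu_j,0)$ to obtain $\tau_j^*$. Each sum is held in a randomized floating-point register (cf. Morris, 1978). Its values are $\pm n_j^2$ and the numbers $\pm((1+\beta_j)^i-1)$, $i\ge0$, between them, where $\beta_j=j^{-6}n_j^{-1/2}$. Addends are truncated to $[-n_j,n_j]$. Each new total is clipped to the range and rounded at random, without bias, to an adjacent value.

*Step 3.* Use the grid of mesh $j^{-2}n_j^{-1/2}$. Round the parameter part of $\tau^*_j$ to a grid point $\bar\mu_{j+1}$ in a fixed large box, and round
$$(n_j\tau_j+L_j\tau_j^*)/n_{j+1}\tag{3}$$
to a grid point $\tau_{j+1}$. If the order has changed, or if $\tau_{j+1}$ is farther than $j^4n_j^{-1/2}$ from $(\bar\mu_{j+1},0)$, reset $\tau_{j+1}$ to the latter point.

At a time $n$ in round $j$, write $\tau_j=(\tau',\tau'')$ and put
$$\hat p=p_{\tau'}\{1+\tau''\cdot\chi(\cdot;\tau')\},\qquad\hat\ell_n(\lambda)=-2n\int\big(\sqrt{p_\lambda}-\sqrt{\hat p_+}\big)^2d\nu.\tag{4}$$
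The outputs are a maximizer of $\hat\ell_n$ and $\hat\Pi_n\propto e^{\hat\ell_n}\Pi$. They are arbitrary if $\tau'$ is not a valid parameter. We call this recursion $\mathcal R(\bar k,K)$.

## 3. Convergence results

We begin with a definition and four lemmas. Positive constants $c,C$ may depend on the model, the prior and the truth. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(p_0)$.

Put $r_\theta=f_\theta/p_0-1$. By (A1), $r_\theta$ extends holomorphically to a small tubular neighbourhood $U\subset\mathbb C^q$ of $\Theta$, with $\sup_U\|r_\theta\|_2<\infty$. Let $\mathcal X$ be the real Hilbert space of square integrable holomorphic functions on $U$ that are real on $\Theta$. Its norm $\|\cdot\|$ controls all derivatives on compact subsets of $U$.

The random function $\theta\mapsto r_\theta(y)$ is centred and square integrable in $\mathcal X$. Hence
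$$Z_n(\theta)=n^{-1/2}\sum_{i\le n}r_\theta(y_i)$$
converges in law to a Gaussian element $Z$, and $\|Z_n\|^2$ is uniformly integrable. The support of $Z$ is the closure $\mathcal X_0$ of the functions $z_\phi(\theta)=E[\phi r_\theta]$, $\phi\in L^2(p_0)$. This space contains $r_\cdot(y)$ a.s., and all its elements satisfy $\sum_g\omega_g^0z(\theta_g^0)=0$.

For $z\in\mathcal X_0$ put
$$u_\lambda=\frac{p_\lambda}{p_0}-1,\quad h_\lambda=\sqrt n\,u_\lambda,\quad z[\lambda]=\sqrt n\sum_g\omega_gz(\theta_g),\quad Q_n^z(\lambda)=z[\lambda]-\tfrac12\|h_\lambda\|_2^2 .$$

**Definition.** Random functions $l_n$ on $\Lambda$ are *governed by* $z_n$ if $\|z_n\|=O_P(1)$ and

1. $\sup\{|l_n(\lambda)-Q_n^{z_n}(\lambda)|:\|h_\lambda\|_2\le R\}=o_P(1)$ for every $R$;
2. $\sup_\lambda\{l_n(\lambda)+c\|h_\lambda\|_2^2\}=O_P(1)$ for some $c>0$.

The first lemma is a quadratic expansion of the kind used by Liu and Shao (2003). As in Watanabe (2009), analyticity supplies the required uniformity.

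**Lemma 1.** *We have $|z[\lambda]|\le C\|z\|\,\|h_\lambda\|_2$ for $z\in\mathcal X_0$ and $\lambda\in\Lambda$. Moreover, $\ell_n$ is governed by $Z_n$.*

**Proof.** We use the following theorem of Cartan (Gunning and Rossi, 1965, Chapter II, Section D). Let $g_1,\dots,g_N$ be holomorphic on a neighbourhood $O$ of a point. There are a smaller neighbourhood $O'$ and a constant $C$ such that every bounded holomorphic $g$ on $O$, whose germ at the point lies in the ideal generated by the $g_i$, satisfies $g=\sum a_ig_i$ on $O'$ with $|a_i|\le C\sup_O|g|$.

Fix a point of $\Lambda$ and consider the germs there of $g_\phi(\lambda)=\sum_g\omega_gz_\phi(\theta_g)$. The ring of germs is Noetherian, so finitely many of them generate the ideal of all of them. For $\lambda\in\Lambda$ we have $g_\phi(\lambda)=\langle\phi,u_\lambda\rangle$, so these generators are bounded by $C\|u_\lambda\|_2$. Cartan's theorem gives $|g_\phi(\lambda)|\le C\|z_\phi\|\|u_\lambda\|_2$ near the point. Compactness of $\Lambda$ and density of the $z_\phi$ prove the first claim.

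Taking $z=r_\cdot(y)$ gives the envelope
$$|u_\lambda(y)|\le M(y)\|u_\lambda\|_2,\qquad EM^2<\infty.\tag{5}$$
The ratios $u_\lambda(y)/\|u_\lambda\|_2$ are uniformly bounded linear functionals of $r_\cdot(y)$. The law of large numbers for its covariance operator therefore gives $\sum_iu_\lambda(y_i)^2=(1+o_P(1))\|h_\lambda\|_2^2$, uniformly on $\Lambda$. Also $\sum_iu_\lambda(y_i)=Z_n[\lambda]$ and $\max_{i\le n}M(y_i)=o_P(\sqrt n)$. Expanding the logarithm yields property 1.

Choose $A$ with $E[M^2;M>A]<1/4$. On $\{M\le A\}$ the $u_\lambda$ are uniformly bounded, so $\log(1+u_\lambda)\le u_\lambda-cu_\lambda^21_{\{M\le A\}}$. With probability tending to one, it follows that $\ell_n(\lambda)\le C\|Z_n\|\|h_\lambda\|_2-c\|h_\lambda\|^2_2/2$ on $\Lambda$. This yields property 2. □

Put $\Phi_n(z)=\sup_\lambda Q^z_n(\lambda)$. It is convex and $0\le\Phi_n(z)\le C\|z\|^2$. If $l_n$ is governed by $z_n$, then $\sup l_n=\Phi_n(z_n)+o_P(1)$. Every $o_P(1)$-maximizer of $l_n$ is then an $o_P(1)$-maximizer of $Q_n^{z_n}$, because it has $\|h_\lambda\|_2=O_P(1)$.

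The next lemma bounds what a state can remember. The idea of smoothing the conditional mean and bounding its entropy is that of Wu et al. (2026), who treated Gaussian observations. We need general summands and the constant 2.

A *twin* of the sample is a conditionally independent copy of $(y_1,\dots,y_n)$ given $S_n$. A prime marks quantities computed from the twin.

**Lemma 2.** *Let $X(y)\in\mathbb R^m$ have mean zero and identity covariance, and let $W_n=n^{-1/2}\sum_{i\le n}X(y_i)$. Put $B=\lceil\log n\rceil$, $T=\lfloor n/B\rfloor$ and $\bar H_n=T^{-1}\sum_{t=1}^TH(S_{tB})$, where $H$ is entropy. Then*
$$m-\tfrac12E|W_n-W_n'|^2=E\big|E[W_n\mid S_n]\big|^2\le\frac{2\bar H_n}{\log n}+o(1),\tag{6}$$
*where $o(1)$ depends only on the law of $X$. If the memory exponent is at most $b$, the upper limit of the right side is at most $2b$.*

**Proof.** The equality follows from conditional independence. Divide the first $TB$ observations into blocks of length $B$. The central limit theorem holds in the Wasserstein distance of order two. We can therefore attach to each block, independently, a standard normal vector $N_t$ at mean square distance $o(1)$ from the normalized block sum. Then $E|W_n-T^{-1/2}\sum_tN_t|^2=o(1)$.

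Put $U_t=E[N_1+\dots+N_t\mid S_{tB}]$. Since $S_n$ is a function of $S_{TB}$ and later inputs, it suffices to bound $E|U_T|^2/T$. By (1),
$$U_{t+1}=E[U_t+N_{t+1}\mid S_{(t+1)B}].$$

Let $N$ be a further independent standard normal vector, and let $I(\cdot\,;\cdot)$ denote mutual information. For a random vector $V$ and $s>0$, put
$$\Psi_s(V)=\mathrm{KL}\big(V+\sqrt sN\,\big\|\,\sqrt sN\big)=\frac{E|V|^2}{2s}-I(V;V+\sqrt sN).$$
The log density ratio $g$ of $U_{t+1}+\sqrt sN$ to $\sqrt sN$ is convex, being the logarithm of a sum of exponentials of affine functions. Jensen's inequality and the variational formula for relative entropy give
$$\Psi_s(U_{t+1})=Eg(U_{t+1}+\sqrt sN)\le Eg(U_t+N_{t+1}+\sqrt sN)\le\Psi_s(U_t+N_{t+1}).$$

Write $I_t(s)=I(U_t;U_t+\sqrt sN)$. The mutual information occurring in $\Psi_s(U_t+N_{t+1})$ equals $I_t(s+1)+\frac m2\log(1+1/s)$. Hence
$$\frac{E|U_{t+1}|^2-E|U_t|^2}{2s}\le I_{t+1}(s)-I_t(s+1)+\frac m{4s^2}.$$
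Sum over $0\le t<T$ and $1\le s\le T$. The right side telescopes, leaving
$$\tfrac12E|U_T|^2\log T\le\sum_{t=1}^TI_t(1)+\sum_{s=1}^TI_T(s)+mT.$$
Here $I_t(1)\le H(S_{tB})$. Also $I_T(s)\le\frac m2\log(1+T/s)$, whose sum is at most $mT$. Since $E|U_T|^2\le mT$ and $\log T\sim\log n$, (6) follows. □

For an orthonormal basis $(\phi_a)$ of $\mathcal E_{\mu^0}$, put
$$\zeta_n=\sum_a\Big(n^{-1/2}\sum_{i\le n}\phi_a(y_i)\Big)\phi_a,\qquad Z_n^K=z_{\zeta_n}.$$
These depend on the labelling of $\mu^0$. We have $E\|Z_n-Z_n^K\|^2=\int_U\mathrm{dist}(r_\theta,\mathcal E_{\mu^0})^2d\theta$, where complex coefficients are allowed in $\mathcal E_{\mu^0}$. Let $\rho_K^2$ be the sum of this quantity over all labellings.

**Lemma 3.** (a) *As $K\to\infty$, $\rho_K\to0$. For normal location mixtures, $\rho_K\le C^KK^{-K/2}$.*

(b) *The recursion $\mathcal R(\bar k,K)$ has memory exponent at most $\{d_{\bar k}+m(\bar k,K)\}/2$. Under every truth of order at most $\bar k$, the function $\hat\ell_n+\frac12\|\zeta_n\|_2^2$ is governed by $Z_n^K$, for a random labelling of $\mu^0$.*

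**Proof.** (a) Up to a factor bounded on $U$, $f_\theta/p_0$ equals $e^{(\theta-\theta_1^0)\cdot y}f_{\theta^0_1}/p_0$. Truncating the exponential series at degree $K$ and centring gives an element of $\mathcal E_{\mu^0}$. The partial sums are dominated by $e^{|(\theta-\theta_1^0)\cdot y|}f_{\theta^0_1}/p_0$, which is in $L^2(p_0)$ by (A1) when $U$ is small. Dominated convergence gives $\rho_K\to0$. In the normal case, the term of degree $i$ has norm at most $C^ii^{i/2}/i!$, which gives the bound.

(b) The centre takes at most $n^{d_{\bar k}/2+o(1)}$ values and each register takes $n^{1/2+o(1)}$ values. Given the centre, $\tau_j$ takes $j^{O(1)}$ values. The counts of Step 1 take at most $(j+1)^{\log j}$ values, and together with the centre they determine $\mu_j$. As $j\sim\log^2n$, the memory bound follows.

By Hoeffding's inequality and the Borel–Cantelli lemma, $\mu^0$ eventually matches the frequencies in Step 1. The sets $T_j$ then lie in the first $\mathcal K_l$ containing $\mu^0$, and by (A2) all their limit points are relabellings of $\mu^0$. Compactness excludes the earlier $\mathcal K_l$ for large $j$. Thus, a.s., $T_j$ eventually contains all relabellings of $\mu^0$ and shrinks to this finite set.

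Let $\mu_j^0$ be the relabelling nearest to $\mu_j$, and put $\epsilon_j=|\mu_j-\mu_j^0|$, so that $\epsilon_j\to0$. Condition on the past at the end of Step 1, with $\epsilon_j$ small.

Let $\sigma_t$ be an exact partial sum of truncated addends, and let $\Delta_t$ be the error in its register. Clipping cannot increase this error, and rounding is unbiased. So
$$E\Delta_t^2\le E\Delta_{t-1}^2+\beta_j^2E(1+|\sigma_t|+|\Delta_{t-1}|)^2.$$
Truncation changes each partial sum by $O(1)$ in $L^2$, since the addends have bounded fourth moments. Hence (2) gives $(E\sigma_t^2)^{1/2}\le C(L_j\epsilon_j+L_j^{1/2})$. As $\beta_j^2L_j\le j^{-12}$, the final register error has $L^2$ norm at most $Cj^{-6}(L_j\epsilon_j+L_j^{1/2})$.

Let $\eta_j$ be the exact average in Step 2 minus its conditional mean. Chebyshev's inequality and the Borel–Cantelli lemma give, a.s.,
$$\tau_j^*-(\mu_j^0,0)=\eta_j+O\big(\epsilon_j^2+j^{-5}(\epsilon_j+L_j^{-1/2})\big),\qquad\eta_j=O(j^2n_j^{-1/2}).\tag{7}$$
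For large $j$, it follows that
$$|\mu_{j+1}-\mu_j^0|\le2|\bar\mu_{j+1}-\mu_j^0|\le\tfrac12\epsilon_j+O(j^2n_j^{-1/2}).$$
Thus the labelling is eventually constant, say $\mu^0$, and $\epsilon_j=O(j^2n_j^{-1/2})$.

Put $\tau^0=(\mu^0,0)$. Both before and after a possible reset, $n_j^{1/2}|\tau_j-\tau^0|$ increases by $O(j^2)$ in round $j$. It is therefore $O(j^3)$, and the resets cease. By (3) and (7),
$$n_{j+1}(\tau_{j+1}-\tau^0)=n_j(\tau_j-\tau^0)+L_j\eta_j+O(j^{-2}n_j^{1/2}).$$
The remainders sum to $o(n_j^{1/2})$ by Kronecker's lemma.

Fix a labelling $\mu^0$ and consider the rounds in which $\mu_j$ is near it. The difference between $L_j\eta_j$ and the sum of $\psi(y_i;\mu^0)$ over Step 2 is a martingale difference with conditional variance $o(L_j)$. Step 1 and the unfinished round account for only $o(n)$ observations. Therefore, for the limiting labelling,
$$\tau_j=\tau^0+n^{-1}\sum_{i\le n}\psi(y_i;\mu^0)+o_P(n^{-1/2}).$$
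The map $\tau_j\mapsto\hat p/p_0$ is differentiable in $L^2(p_0)$ at $\tau^0$. So $\hat h=\sqrt n(\hat p/p_0-1)$ satisfies $\|\hat h-\zeta_n\|_2=o_P(1)$.

Finally, put $A_nh=2\sqrt n\{(1+h/\sqrt n)_+^{1/2}-1\}$, so that $\hat\ell_n(\lambda)=-\frac12\|A_nh_\lambda-A_n\hat h\|_2^2$. We have $|A_nh|\le2|h|$, and $\|A_nh-h\|_2\to0$ uniformly over uniformly square integrable sets. With (5) and $\langle\zeta_n,h_\lambda\rangle=Z_n^K[\lambda]$, this gives property 1. Restricting to $\{M\le A\}$ as in Lemma 1 shows that $\|A_nh_\lambda\|_2\ge c\|h_\lambda\|_2$, which gives property 2. □

The last lemma identifies the part of $z$ on which the posterior depends. Put $\Pi_n^z\propto e^{Q_n^z}\Pi$. Let $Jz$ be the vector of all derivatives of $z$ of orders $0$, $1$ and $2$ at the atoms.

**Lemma 4.** *Assume* (A3). *Let $z,z'\in\mathcal X_0$ and let $n$ be large.*

(a) *If $l_n$ is governed by $z_n$, the distribution proportional to $e^{l_n}\Pi$ is within $o_P(1)$ of $\Pi_n^{z_n}$ in total variation. Also $\int\|h_\lambda\|_2\,d\Pi^z_n\le C(1+\|z\|)$, and*
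$$\mathrm{TV}(\Pi_n^z,\Pi_n^{z'})\le C(1+\|z\|+\|z'\|)\|z-z'\|.$$

(b) *Let $\alpha\ge q/2$ and $\|z\|,\|z'\|\le R$. Then $\mathrm{TV}(\Pi_n^z,\Pi_n^{z'})\to0$ uniformly over pairs with $Jz=Jz'$. If $k<G$, then for every small $\eta>0$ and $n\ge n_0(\eta)$,*
$$|Jz-Jz'|\le C_R\,\eta+C_{R,\eta}\mathrm{TV}(\Pi_n^z,\Pi_n^{z'}).$$

(c) *Let $\alpha<q/2$, $k<G$ and $\|z\|,\|z'\|\le R$. Then*
$$\int_\Theta|z-z'|\,d\theta\le C_R\{\mathrm{TV}(\Pi_n^z,\Pi_n^{z'})+n^{-1/2}\}.$$

**Proof.** We first estimate prior masses, following Chen (1995) and Rousseau and Mengersen (2011), and using Voronoi cells as in Manole and Ho (2022).

Partition $\Theta$ into the Voronoi cells of the atoms, and put $\delta(\theta)=\theta-\theta_g^0$ on cell $g$. Write $\delta_i=\delta(\theta_i)$. Let $v\in\mathbb R^{d_k}$ collect the numbers $\sum\omega_i-\omega_g^0$ for $g<k$ and the vectors $\sum\omega_i\delta_i$ for $g\le k$, each sum running over the components in cell $g$. We claim that
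$$\|u_\lambda\|_2\asymp\Delta(\lambda):=|v|+\sum_i\omega_i|\delta_i|^2.\tag{8}$$

The upper bound is Taylor's formula. Suppose that $\|u_\lambda\|_2/\Delta(\lambda)\to0$ along a sequence. Pass to a subsequence on which every $\theta_i$ converges, and expand to second order the components that approach an atom. A further subsequence gives
$$\sum_g\{a_g+b_g\cdot\nabla+\mathrm{tr}(C_g\nabla^2)\}f_{\theta_g^0}+\sum_it_if_{\theta_i^*}=0.$$
Here the limits $\theta_i^*$ are not atoms, $t_i\ge0$, and the $C_g$ are positive semidefinite. By (A2) and (A3), all coefficients vanish. This forces both terms of $\Delta(\lambda)$ to be $o(\Delta(\lambda))$, a contradiction.

Put $V(s)=\Pi(\|u_\lambda\|_2\le s)$ and $\gamma(s)=\int_\Theta\min(1,s/|\delta(\theta)|^2)^\alpha d\theta$. If $\|u_\lambda\|_2\le s$ and $s$ is small, each cell $g$ contains a component of weight at least $\omega_g^0/(2G)$. At the cost of a factor $G!$, take it to be component $g$, and call the components $i>k$ *extra*.

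With the extra components fixed, the map from the other $d_k$ parameters to $v$ is injective. Its Jacobian $\prod_{g\le k}\omega_g^q$ is bounded above and below, and the prior density is comparable to $\prod_{i>k}\omega_i^{\alpha-1}$. By (8), $V(s)\le Cs^{d_k}\gamma(s)^{G-k}$.

Conversely, fix a small $c_0>0$ and define a law $\Pi^*_s$ under which $v$ and the extra components are independent. The vector $v$ is uniform on $\{|v|\le c_0s\}$. Each extra component has density proportional to $\omega^{\alpha-1}$ on $\{\omega\le c_0\min(1,s/|\delta|^2)\}$. Solving for the first $k$ components gives
$$\omega_g\ge\omega_g^0/2,\qquad|\delta_g|^2\le C\Big(|v|^2+\sum_{i>k}\omega_i^2|\delta_i|^2\Big),\qquad g\le k.\tag{9}$$
So these components lie in their cells, and $\|u_\lambda\|_2\le s$ by (8). The same change of variables now gives, for small $s$,
$$V(s)\asymp s^{d_k}\gamma(s)^{G-k},\qquad\Pi(\,\cdot\mid\|u_\lambda\|_2\le s)\ge c\,\Pi^*_s.\tag{10}$$
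Since $\gamma(As)\le A^\alpha\gamma(s)$, we also have $V(As)\le CA^CV(s)$ for all $A\ge1$. From now on $s=n^{-1/2}$.

(a) Summing over shells shows that, for each $c>0$,
$$V(s)^{-1}\int_{\|h_\lambda\|_2>A}(1+\|h_\lambda\|_2)e^{-c\|h_\lambda\|_2^2}\,d\Pi\le Ce^{-cA^2/2}.$$
By Lemma 1, the normalizing constant of $\Pi_n^z$ is at least $V(s)e^{-C\|z\|-1/2}$. These two bounds and the Definition prove the first claim. They also prove the second, because $Q_n^z(\lambda)\le-\|h_\lambda\|_2^2/4$ once $\|h_\lambda\|_2\ge C\|z\|$. Along the segment from $z$ to $z'$, the derivative of the density has $L^1$ norm at most twice the mean of $|(z-z')[\lambda]|$. The third claim follows from Lemma 1.

For the remaining parts put $x=z-z'$. On $\{\|h_\lambda\|_2\le1\}$, the densities of $\Pi_n^z$ and $\Pi_n^{z'}$ relative to $\Pi/V(s)$ lie between positive constants depending on $R$. Their log ratio is $x[\lambda]$ plus a constant. By (10),
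$$\inf_a\int|x[\lambda]-a|\,d\Pi_s^*\le C_R\mathrm{TV}(\Pi_n^z,\Pi_n^{z'}).\tag{11}$$

Let $\tilde x(\theta)$ be $x(\theta)$ minus its first-order Taylor polynomial at the atom of its cell. Then
$$x[\lambda]=s^{-1}\Big(v\cdot J_1x+\sum_i\omega_i\tilde x(\theta_i)\Big),\qquad|\tilde x(\theta)|\le C_R|\delta(\theta)|^2.\tag{12}$$
Here $J_1x$ consists of the differences $x(\theta_g^0)-x(\theta_k^0)$ and the gradients $\nabla x(\theta_g^0)$. Since $\sum_g\omega_g^0x(\theta_g^0)=0$, it controls all values and gradients of $x$ at the atoms.

(b) Now $\gamma(s)\asymp s^{q/2}$ if $\alpha>q/2$, and $\gamma(s)\asymp s^\alpha\log(1/s)$ if $\alpha=q/2$. In the upper bound for $V(As)$, requiring some $|\delta_i|>\eta$ replaces one factor $\gamma$ by $O(s^\alpha)=o(\gamma(s))$. If $k=G$, it makes the set empty. Both distributions therefore give mass $o(1)$ to $\{\|h_\lambda\|_2\le A,\ \max_i|\delta_i|>\eta\}$.

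On the rest of $\{\|h_\lambda\|_2\le A\}$, the condition $Jx=0$ gives $|x[\lambda]|\le C_RA\eta$ by (8) and (12). By (a), the set $\{\|h_\lambda\|_2>A\}$ has mass at most $C_R/A$. Letting $n\to\infty$, $\eta\to0$ and $A\to\infty$, in this order, proves the first claim.

For the second, call an extra component *idle* if $\omega_i|\delta_i|^2\le\eta s$. Consider the following events, in which $e$ is a unit vector of the appropriate dimension.

- All extra components are idle, and $|v|\le\eta s$.
- All extra components are idle, and $|v-c_0se/2|\le\eta s$.
- All extra components other than $G$ are idle, and $|v|\le\eta s$. Component $G$ lies in cell $g$, the direction of $\delta_G$ is within $\eta$ of $e$, and
$$(c_0s/\eta)^{1/2}\le|\delta_G|\le\eta,\qquad c_0s/2\le\omega_G|\delta_G|^2\le c_0s.$$

For small $s$, each event has $\Pi_s^*$-probability at least $c_\eta>0$. For the third, this holds because $s^\alpha\int_{(c_0s/\eta)^{1/2}}^\eta t^{q-1-2\alpha}dt\ge c_\eta\gamma(s)$.

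By (9) and (12), up to an error $C_R\eta$, the values of $x[\lambda]$ on these events are respectively
$$0,\qquad\tfrac12c_0\,e\cdot J_1x,\qquad t\,e^{\mathrm T}\nabla^2x(\theta_g^0)e\quad\text{with }c_0/4\le t\le c_0/2.$$
By (11), each event contains a point at which $x[\lambda]$ is within $C_{R,\eta}\mathrm{TV}(\Pi_n^z,\Pi_n^{z'})$ of one common number. Varying $e$ and $g$ proves the claim.

(c) Now $\gamma(s)\asymp s^\alpha$. For small $c_1$, the event that all extra weights are at most $c_1s$ therefore has $\Pi_s^*$-probability bounded below. Given this event, $v/s$ and the variables $t_i=\omega_i/s$ and $\theta_i$, $i>k$, are independent. Their laws do not depend on $n$, and $\theta_i$ is uniform on $\Theta$. By (9) and (12),
$$x[\lambda]=(v/s)\cdot J_1x+\sum_{i>k}t_i\tilde x(\theta_i)+O(s).$$
For a sum of independent terms, $\inf_aE|\cdot-a|$ is at least its value for any one term. For the first term it is at least $c|J_1x|$. For $t_G\tilde x(\theta_G)$, conditioning on $\theta_G$ shows that it is at least $c\int_\Theta|\tilde x|$. Together these control $\int_\Theta|x|$, and (11) completes the proof. □

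**Theorem 1** (*Recursive maximum likelihood estimation*). *Assume* (A1) *and* (A2). *Fix a truth of order $k<G$ and a number $b<\infty$.*

(i) *There is $\varepsilon>0$ such that every recursion of memory exponent at most $b$ satisfies*
$$\liminf_nP(D_n>\varepsilon)\ge\varepsilon.$$

(ii) *Every such recursion also satisfies $\liminf_nED_n\ge\Gamma-b$, where*
$$\Gamma=\tfrac12E\sup_{\theta\in\Theta,\ r_\theta\ne0}\frac{Z(\theta)_+^2}{\|r_\theta\|_2^2}.$$

(iii) *For $\mathcal R(G,K)$, $\limsup_nE\min(D_n,1)\le C\rho_K$, which tends to zero as $K\to\infty$.*

**Proof.** Since $k<G$, the model contains $(1-t/\sqrt n)p_0+(t/\sqrt n)f_\theta$. Hence
$$\Phi_n(z)\ge tz(\theta)-\tfrac12t^2\|r_\theta\|_2^2,\qquad\theta\in\Theta,\quad0\le t\le\sqrt n.\tag{13}$$

(i) Suppose the claim is false. Then there is a sequence of recursions and times $n\to\infty$ along which $D_n\to0$ in probability and $\max_{t\le n}|\mathcal S_t|\le n^{b+1}$. We show that the state at time $N=\lfloor n/2\rfloor$ asymptotically determines the whole function $Z_N$.

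Take a twin at time $N$, and continue both samples with the same observations and random numbers. The two runs have the same law and the same output. Their processes at time $n$ are $Y_n+Y_n''$ and $Y_n'+Y_n''$, where
$$Y_n=(N/n)^{1/2}Z_N,\qquad Y_n'=(N/n)^{1/2}Z_N',$$
and $Y_n''$ is independent of this pair. The common output is an $o_P(1)$-maximizer of $Q_n^z$ for both processes $z$. Since $Q_n^z$ is affine in $z$ and $\Phi_n$ is convex,
$$\Phi_n(Y_n+Y_n'')+\Phi_n(Y_n'+Y_n'')-2\Phi_n\Big(\frac{Y_n+Y_n'}2+Y_n''\Big)=o_P(1).$$

The $\Phi_n$ are uniformly Lipschitz on bounded sets. Along a subsequence they converge pointwise to a continuous $\Phi\ge0$ with $\Phi(0)=0$, and $(Y_n,Y'_n,Y''_n)$ converges in law to some $(Y,Y',Y'')$. Here $Y''$ is independent of $(Y,Y')$ and has support $\mathcal X_0$. By continuity, a.s.,
$$\Phi(Y+w)+\Phi(Y'+w)=2\Phi\Big(\frac{Y+Y'}2+w\Big)\quad\text{for every }w\in\mathcal X_0.$$
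Taking $w=-(Y+Y')/2$ gives $\Phi(\pm(Y-Y')/2)=0$. By (13) with small $t$, $Y=Y'$ on $\Theta$.

Thus $Z_N(\theta)-Z_N'(\theta)\to0$ in probability for every $\theta\in\Theta$. By (A2), the $r_\theta$ span an infinite-dimensional space. Let $X$ consist of $m>2b+2$ orthonormal functions in this span. Uniform integrability gives $E|W_N-W_N'|^2\to0$, and (6) gives $m\le2b+2$, a contradiction.

(ii) Write $h=h_{\lambda^{(n)}}$ and $\mathcal A=\{\|h\|_2\le R\}$. Both are determined by $S_n$. Fix a labelling and replace $Z_n$ by $Z_n^K$. Lemmas 1 and 2 give
$$E[Q_n^{Z_n}(\lambda^{(n)});\mathcal A]\le\tfrac12E\big\|E[\zeta_n\mid S_n]\big\|_2^2+CR\rho_K\le b+o(1)+CR\rho_K.$$
As $K$ is arbitrary, the upper limit of the left side is at most $b$.

On $\mathcal A$ we have $D_n=\Phi_n(Z_n)-Q_n^{Z_n}(\lambda^{(n)})+o_P(1)$. Off $\mathcal A$, property 2 gives $D_n\ge\Phi_n(Z_n)-o_P(1)$, except on an event whose limiting probability tends to zero as $R\to\infty$. Now $D_n\ge0$, and the variables $\Phi_n(Z_n)$ and $Q_n^{Z_n}(\lambda^{(n)})1_{\mathcal A}$ are uniformly integrable. Letting $n\to\infty$ and then $R\to\infty$ yields
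$$\liminf_nED_n\ge\liminf_nE\Phi_n(Z_n)-b.$$
Optimizing (13) and applying Fatou's lemma gives $\liminf_nE\Phi_n(Z_n)\ge\Gamma$.

(iii) By Lemma 3, the output is an $o_P(1)$-maximizer of $Q_n^{Z_n^K}$. By Lemma 1, any $\lambda$ with $Q_n^z(\lambda)\ge-1$ has $\|h_\lambda\|_2\le C(1+\|z\|)$. Hence
$$D_n\le C(1+\|Z_n\|+\|Z_n^K\|)\|Z_n-Z_n^K\|+o_P(1),$$
and the Cauchy–Schwarz inequality completes the proof. □

**Remark.** The deficit need not be small. For normal location mixtures, $\|r_\theta\|_2\to\infty$ as $|\theta|\to\infty$, whereas $\langle r_\theta,\phi\rangle$ stays bounded for bounded $\phi$. The normalized $r_\theta$ thus tend weakly to zero, and arbitrarily many of them are nearly orthogonal, as observed by Hartigan (1985). So $\Gamma\to\infty$ as $\Theta$ increases to $\mathbb R^q$, and for each fixed $b$ the bound in (ii) becomes arbitrarily large.

**Theorem 2** (*Phase transition for recursive Bayesian learning*). *Assume* (A1)–(A3), *with the prior of Section 2.*

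(i) *Let $\alpha\ge q/2$, and put*
$$b_k=\frac{k(q+1)(q+4)}4-1.$$
*For $k\le G$, the recursion $\mathcal R(k,2)$ has memory exponent at most $b_k$, and $e_n\to0$ under every truth of order at most $k$. For $k<G$, any recursion with $e_n\to0$ on a subset of $\mathcal M_k$ of positive Lebesgue measure has memory exponent at least $b_k$.*

(ii) *Let $\alpha<q/2$. For every truth of order $k<G$ and every $b<\infty$, there is $\varepsilon>0$ such that all recursions of memory exponent at most $b$ satisfy $\liminf_ne_n\ge\varepsilon$.*

(iii) *For every $\alpha>0$ and every truth of order at most $G$, the recursion $\mathcal R(G,K)$ satisfies $\limsup_ne_n\le C\rho_K$.*

**Proof.** By Lemmas 1, 3 and 4(a), the recursions of Section 2 satisfy
$$\mathrm{TV}(\hat\Pi_n,\Pi_n)=\mathrm{TV}(\Pi_n^{Z_n^K},\Pi_n^{Z_n})+o_P(1).$$
Part (iii) follows from Lemma 4(a) and the Cauchy–Schwarz inequality. For the lower bounds, a sample and its twin have the same output, so any recursion satisfies
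$$E\,\mathrm{TV}(\Pi_n^{Z_n},\Pi_n^{Z_n'})\le2e_n+o(1).\tag{14}$$

(i) For $K=2$, the space $\mathcal E_{\mu^0}$ is spanned by the derivatives of $r_\theta$ of order at most two at the atoms. Thus $JZ_n^K=JZ_n$, and Lemma 4(b) gives $e_n\to0$. The exponent is at most $\{d_k+m(k,2)\}/2=b_k$.

Conversely, suppose that $e_n\to0$ under a truth of order $k<G$. By (14) and Lemma 4(b), $JZ_n-JZ_n'\to0$ in probability. Let $X$ be an orthonormal basis of the space just described, which has dimension $m(k,2)$ by (A3). Then $E|W_n-W_n'|^2\to0$, and (6) gives
$$\liminf_n\bar H_n/\log n\ge m(k,2)/2.\tag{15}$$

The state must also locate the truth. Draw $\mu$ uniformly from a part of the given set that has positive measure and is so small that $\int|p_\mu-p_{\mu'}|\,d\nu\ge c|\mu-\mu'|$ on it. This is possible because the scores are linearly independent. Generate the data from $p_\mu$, and draw $\lambda$ from $\hat\Pi_t$.

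By Lemma 4(a), the event $\int|p_\lambda-p_\mu|\,d\nu\le t^{-1/2}\log t$ has probability tending to one. If $\mu$ and $\lambda$ were independent, its probability would be at most $C(t^{-1/2}\log t)^{d_k}$. The data processing inequality therefore gives $I(\mu;S_t)\ge(d_k/2-o(1))\log t$.

Now $\log|\mathcal S_t|\ge I(\mu;S_t)+H(S_t\mid\mu)$. Average over $t=B,2B,\dots,TB$, and apply (15) and Fatou's lemma to the last term. The exponent is at least $d_k/2+m(k,2)/2=b_k$.

(ii) Let $X$ consist of $m>2b$ orthonormal functions in the span of the $r_\theta$, $\theta\in\Theta$. By (6), $\liminf E|W_n-W_n'|^2\ge2m-4b>0$. By uniform integrability there is $\eta>0$, not depending on the recursion, such that for all large $n$
$$P\Big(\sup_\Theta|Z_n-Z_n'|>\eta\Big)\ge2\eta.$$
Choose $R$ with $P(\max(\|Z_n\|,\|Z_n'\|)>R)\le\eta$. With probability at least $\eta$, both norms are at most $R$ and the supremum exceeds $\eta$. On this event $Z_n-Z_n'$ has Lipschitz constant at most $CR$, so $\int_\Theta|Z_n-Z_n'|$ is bounded below by a positive constant. Lemma 4(c) and (14) prove the claim. □

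**Remark.** Rousseau and Mengersen (2011) showed that priors with $\alpha<q/2$ empty the superfluous components. This is also what makes them expensive to update. A nearly empty component may lie anywhere in $\Theta$, and its posterior records the entire function $Z_n$. When $\alpha\ge q/2$, all components approach the atoms, and only $JZ_n$ matters. Thus the prior, whose effect on the MAP recursion of Wang and Zhao (2006) fades with time, decides whether the posterior can be followed with $O(\log n)$ bits.

**Theorem 3** (*Sharp trade-off for normal location mixtures*). *Let the components be $N(\theta,I_q)$ with $\theta\in\Theta$, and take the prior of Section 2 with $\alpha<q/2$. Put*
$$\Xi(b)=\frac{(2\,q!\,b)^{1/q}\log b}{2q}.$$
*Fix a truth of order $k<G$ and $\eta>0$. For all sufficiently large $b$, every recursion of memory exponent at most $b$ satisfies*
$$\liminf_ne_n\ge e^{-(1+\eta)\Xi(b)}.$$
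*For a choice of $K$ depending only on $b$, $q$ and $G$, the recursion $\mathcal R(G,K)$ has memory exponent at most $b$ and, for all sufficiently large $b$, satisfies*
$$\limsup_ne_n\le e^{-(1-\eta)\Xi(b)}.$$

**Proof.** Take the largest $K$ with $d_G+m(G,K)\le2b$. Then $K\sim(2\,q!\,b)^{1/q}$ and $\frac12K\log K\sim\Xi(b)$. Theorem 2(iii) and Lemma 3(a) give the upper bound.

For the lower bound fix $\kappa\in(0,1)$. We show that, for $K$ beyond a threshold not depending on the recursion,
$$\liminf_ne_n<K^{-K/2}\quad\text{implies}\quad b\ge(1-\kappa)^{q+1}\frac{K^q}{2\,q!}.\tag{16}$$
The theorem follows by choosing $\kappa$ small and taking the least $K$ for which the second inequality fails.

Translate so that $\theta_1^0=0$, and let $\nu$ be the standard normal law. Then $p_0\ge\omega_1^0$. With $H_a$ the orthonormal Hermite polynomials, $f_\theta=\sum_aH_a\theta^a/\sqrt{a!}$. Hence
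$$Z_n(\theta)-Z_n'(\theta)=\sum_a\frac{x_a\theta^a}{\sqrt{a!}},\qquad x_a=n^{-1/2}\sum_{i\le n}\Big\{\frac{H_a}{p_0}(y_i)-\frac{H_a}{p_0}(y_i')\Big\},$$
and $Ex_a^2\le4/\omega_1^0$. The part of the series with $|a|>K$ therefore has expected supremum norm at most $C^KK^{-K/2}$ on $\Theta$.

Fix a small $\epsilon>0$, on which the constants $C$ may now depend, and take a large $n$ with $e_n<K^{-K/2}$. By (14), Lemma 4(c) and Markov's inequality, with probability at least $1-\epsilon$ the part with $|a|\le K$ has $L^1(\Theta)$ norm at most $C^KK^{-K/2}$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree $K$ are at most $C^K$ times its $L^1$ norm on a fixed cube. With $K'=\lceil(1-\kappa)K\rceil$, we obtain on this event
$$|x_a|\le C^KK^{(K'-K)/2},\qquad|a|\le K'.\tag{17}$$

The functions $H_a/p_0$, $1\le|a|\le K'$, have mean zero under $p_0$. Their number $m$ is at least $(K')^q/q!$. To bound their Gram matrix, recall Gaussian hypercontractivity (Janson, 1997, Chapter 5): $\|P\|_{L^4(\nu)}\le3^{K/2}\|P\|_{L^2(\nu)}$ when $\deg P\le K$. Two applications of the Cauchy–Schwarz inequality give
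$$\Big(\int P^2d\nu\Big)^2\le\int\frac{P^2}{p_0}d\nu\int P^2p_0\,d\nu\le C3^K\int\frac{P^2}{p_0}d\nu\int P^2d\nu.$$
So the smallest eigenvalue of the Gram matrix is at least $c3^{-K}$.

Let $X$ be an orthonormal basis of the span of these functions. On the event (17),
$$|W_n-W_n'|^2\le mC^KK^{K'-K}\le1$$
for large $K$. Since $E|W_n|^4\to m^2+2m\le3m^2$, the complement of the event contributes at most $7m\sqrt\epsilon$ to $E|W_n-W_n'|^2$ for large $n$. Hence (6) gives $2m-4b\le1+7m\sqrt\epsilon$. For small $\epsilon$ and large $K$, this yields $b\ge(1-\kappa)m/2$ and proves (16). □

## 4. Conclusion

For overfitted mixtures satisfying (A1) and (A2), no recursion with $O(\log n)$ bits asymptotically maximizes the likelihood. The obstruction is independent of step sizes, stability and local maxima: the state would have to remember infinitely many sample averages. Under (A3), the same obstruction applies to the posterior exactly when $\alpha<q/2$. In both cases a scoring recursion with additional polynomial statistics makes the asymptotic error as small as desired. For the posterior of normal location mixtures, it does so with asymptotically the least possible memory.

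Our results concern compact component parameter sets and count storage only, not computing time. Theorem 1 covers normal components with unknown covariance within the range allowed by (A1), but we have not determined the Bayesian threshold for that family. The sharp trade-off for maximum likelihood and the corresponding questions for hidden Markov models remain open.
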